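# The Triplet Centroid of a Normal Distribution Is Its Mean in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The Crowd-Median algorithm of Heikinheimo and Ukkonen shows workers three items, asks which one is the outlier, and returns the item that is named least often. Its authors proved that this rule selects the mean of a univariate normal distribution. We prove that, under Euclidean distance, the mean is the unique minimizer of the outlier probability for every normal distribution, with arbitrary covariance, in any finite dimension or in a separable Hilbert space. The same holds for every mixture of normal distributions that share a center and a system of principal axes. This class includes the multivariate t and Cauchy distributions. The result persists when workers perceive squared distances with independent normal errors of equal variance. For error-free workers we also give an explicit lower bound on the outlier probability of a normal distribution. Finally, for any such mixture with no atom at its center, we show that the exact triplet centroid of a growing sample converges to the center almost surely.

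## Introduction

People find it hard to put a number on the distance between two photographs, but they can easily say which of three photographs does not belong. Heikinheimo and Ukkonen (2013) built a centroid from such answers alone. Their *triplet centroid* is the item that is least likely to be the outlier when it is shown with two random items. They used it for the update step of a crowdsourced k-means algorithm.

For this use one needs to know that the triplet centroid lies in the middle of a cluster. Their main theorem establishes this for a normal distribution on the line. The intended data, however, vary in many directions and by different amounts, and for multivariate data their evidence comes from simulation.

In this paper we prove the multivariate statement, with no condition on the covariance. The difficulty is geometric. A point $x$ fails to be the outlier in $(x,u,v)$ exactly when it lies in one of the two closed balls of radius $\|u-v\|$ centered at $u$ and $v$. On the line the union of these balls is an interval. In higher dimensions it is not convex, so the usual inequalities for shifted normal distributions do not apply.

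Our proof moves the problem to a plane, whatever the dimension of the data:

1. Two differences of squared distances determine a random point in the plane, and $x$ is the outlier when this point falls in a fixed wedge.
2. Moving $x$ away from the center adds two terms to the logarithm of the characteristic function of this point.
3. The first term acts as a drift into the wedge.
4. The second term acts as a radial spreading from centers behind the wedge. Its kernel changes sign, but it too increases the probability of the wedge.

**Summary of contributions**

- We show that the center is the unique minimizer of the outlier probability for every normal distribution, and for every mixture of normal distributions with a common center and common principal axes. Independent normal errors of equal variance in the squared distances are allowed (Theorem 1).
- For normal distributions and error-free workers, we give an explicit lower bound that is exact at the mean and nondecreasing along rays from it (Corollary 1).
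- For the mixtures above, with no atom at the center and error-free workers, we prove that the exact triplet centroid of a sample is a strongly consistent estimator of the center (Corollary 2).

After reviewing earlier work we fix the model, prove four lemmas and the theorem, and then derive the two corollaries.

## Related Work

Earlier work falls into two groups. The first concerns the question and the second concerns our tools.

**Centrality from triplets:** Heikinheimo and Ukkonen (2013) prove the univariate normal case by computing the derivative of the outlier probability. They note that a symmetric bimodal density can violate the conclusion, and they ask for sufficient conditions on the distribution.

Kleindessner and von Luxburg (2017) ask workers for the most central item instead, which leads to the lens depth of Liu and Modarres (2011). That score involves the *intersection* of the two balls. The intersection is convex, so for normal data the inequality of Anderson (1955) applies after conditioning on $u-v$. Central symmetry alone does not suffice for lens depth either (Geenens, Nieto-Reyes, and Francisci 2023).

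The closest later study is that of Rendsburg and Garreau (2021), who analyse the Euclidean notions of centrality behind both scores and a third score between them. To our knowledge, earlier multivariate guarantees for the outlier score require rotational invariance. We claim no novelty for error-free workers in that special case.

**Normal triangles and quadratic forms:** Describing a triangle by a planar point built from its squared sides is classical; see Edelman and Strang (2015). Finch (2014) studies isotropic normal triangles with fixed vertices. For a single distance comparison among univariate normal variables, Bleakley and Ramdas (2026) show that the success probability is smallest when the means agree.

Our Lemma 1 can also be deduced from the existence theory of non-central Wishart distributions (Letac and Massam 2011; Graczyk, Małecki, and Mayerhofer 2018). We include a short direct proof. In Lemma 2 we differentiate a transform along a path and recognize derivatives of probability distributions, a device used by Royen (2014) for the Gaussian correlation inequality. Lemma 3 combines the classical Abel transform with a single-crossing argument of the kind found in Karlin (1968). Corollary 2 follows the compactness method of Wald (1949).

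## The Triplet Centroid

Let $H$ be $\mathbb R^m$ or a real separable Hilbert space. The point $x$ is the *outlier* in $(x,u,v)$ if
$$\|u-v\|<\min\{\|x-u\|,\|x-v\|\}.$$
In a finite data set, the *exact triplet score* $S(x)$ counts the pairs of other items with which $x$ is the outlier. An *exact triplet centroid* is an item of minimum score. For a distribution $D$ on $H$, the corresponding quantity is
$$q(x)=\Pr[x\text{ is the outlier in }(x,U,V)],$$
where $U$ and $V$ are drawn independently from $D$.

We also allow imprecise workers. For $\varepsilon>0$, suppose that a worker perceives each of the three squared distances with an independent $N(0,\varepsilon/2)$ error, and names the item opposite the side that seems shortest. Let $q_\varepsilon(x)$ be the probability that $x$ is named, and put $q_0=q$.

**Definition 1.** *A distribution $D$ is a* coaxial normal mixture *with center $\mu$ if it is the law of*
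$$\mu+\sum_j\sqrt{A_j}\,g_j e_j .$$
*Here $(e_j)$ is a fixed orthonormal basis of $H$ and the $g_j$ are independent standard normal variables. The random sequence $A=(A_j)$ is nonnegative, almost surely summable, and independent of $(g_j)$.*

By the spectral theorem, constant sequences $A$ give all normal distributions on $H$, including singular ones. Multiplying a constant sequence by a random scalar gives the multivariate t, Cauchy and symmetric Laplace distributions with any scatter matrix. Independent $A_j$ give, for example, vectors with independent Laplace or logistic coordinates of different scales (Andrews and Mallows 1974). No moments are assumed.

## Analysis of the Exact Triplet Centroid

The goal of this section is Theorem 1, which says that the center of a coaxial normal mixture is the unique minimizer of $q_\varepsilon$. We first note that symmetry alone cannot give this conclusion.

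**Example 1.** Let $D$ be uniform on the unit sphere of $\mathbb R^m$, $m\ge2$. Write $U,V=\omega\cos h\pm\omega'\sin h$. Here $(\omega,\omega')$ is a uniformly random orthonormal pair, and $h\in(0,\pi/2)$ is independent of it and has a smooth positive density $p$. For $t\geq0$, the point $te_1$ is the outlier exactly when
$$2\cos 2h>1-t^2+2t(\omega_1\cos h+|\omega_1'|\sin h).$$
For small $t$, the implicit function theorem turns this condition into
$$h<\frac\pi6-\frac{t(\sqrt3\,\omega_1+|\omega_1'|)}{2\sqrt3}+O(t^2),$$
uniformly in $(\omega,\omega')$. Therefore
$$q(te_1)=q(0)-\frac{p(\pi/6)\,\mathbb E|\omega'_1|}{2\sqrt3}\,t+O(t^2),$$
and the center is not even a local minimum.

### Reduction to the Plane

From here until Theorem 1 we take $\mu=0$ and fix two *deterministic* nonnegative summable sequences $A$ and $B$. The vectors $U$ and $V$ are independent, with independent coordinates $U_j\sim N(0,A_j)$ and $V_j\sim N(0,B_j)$. The probabilities $q_\varepsilon$ refer to this pair. We allow $A\ne B$ because two draws from a mixture may come from different components.

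The point $x=\sum_j x_je_j$ is the outlier exactly when both
$$Z_1=\|x-V\|^2-\|U-V\|^2\quad\text{and}\quad Z_2=\|x-U\|^2-\|U-V\|^2$$
are positive.

Fix unit vectors $n_1,n_2\in\mathbb R^2$ with $\langle n_1,n_2\rangle=1/2$. We *represent* a pair $(z_1,z_2)$ by the point $\zeta\in\mathbb R^2$ with $\langle\zeta,n_k\rangle=z_k$ for $k=1,2$. Let $Z$ represent $(Z_1,Z_2)$ and let $\mathbf 1$ represent $(1,1)$. The positive quadrant becomes the wedge
$$W=\{\zeta:\langle\zeta,n_1\rangle>0,\ \langle\zeta,n_2\rangle>0\},$$
whose angle is $2\pi/3$. We write frequencies as $\eta=\xi_1n_1+\xi_2n_2$, so that
$$\langle\eta,\zeta\rangle=\xi_1z_1+\xi_2z_2,\qquad |\eta|^2=\xi_1^2+\xi_1\xi_2+\xi_2^2 .$$

The worker's errors in $Z_1$ and $Z_2$ have variance $\varepsilon$ and covariance $\varepsilon/2$. They are therefore represented by $\sqrt\varepsilon N$, with $N$ standard normal in $\mathbb R^2$. Thus
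$$q_\varepsilon(x)=\mathbb E f_\varepsilon(Z),\qquad\text{where } f_\varepsilon(\zeta)=\Pr[\zeta+\sqrt\varepsilon N\in W].\tag{1}$$

We now compute the characteristic function of $Z$. Coordinate $j$ contributes $X^{\top}QX$ to $\langle\eta,Z\rangle$, where $X=(U_j-x_j,\,V_j-x_j)^\top$ and
$$Q=\begin{pmatrix}-\xi_1&\xi_1+\xi_2\\ \xi_1+\xi_2&-\xi_2\end{pmatrix},\qquad \det Q=-|\eta|^2 .$$
For a normal vector $X$ with mean $y$ and covariance $C$, completing the square gives the standard formula
$$\mathbb Ee^{iX^\top QX}=\det(I-2iCQ)^{-1/2}\exp\!\big(i\,y^\top Q(I-2iCQ)^{-1}y\big).$$
For $C=\operatorname{diag}(A_j,B_j)$ the determinant is
$$\Delta_j=1+2i(A_j\xi_1+B_j\xi_2)+4A_jB_j|\eta|^2 .$$
Its real part is at least 1, so the square root is the principal one. The adjugate formula for the inverse gives
$$Q(I-2iCQ)^{-1}=\frac{Q+2i|\eta|^2\operatorname{diag}(B_j,A_j)}{\Delta_j}.$$
For a real symmetric $2\times2$ matrix $M$, define
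$$\Lambda_j(M)=\frac{i\operatorname{tr}(MQ)-2|\eta|^2(B_jM_{11}+A_jM_{22})}{\Delta_j},$$
which is linear in $M$. Since $Q$ is linear in $\eta$, we have shown that
$$\Delta_j^{-1/2}e^{\Lambda_j(yy^\top)}\ \text{ is a characteristic function of }\eta\text{ for every }y\in\mathbb R^2.\tag{2}$$
Take $y=(-x_j,-x_j)^\top$ and multiply over $j$. The characteristic function of $Z$ is then the member $\theta=1$ of the family
$$\varphi_\theta(\eta)=\prod_j\Delta_j^{-1/2}\exp\left(x_j^2\,\frac{i\theta\langle\eta,\mathbf 1\rangle-2(A_j+B_j)|\eta|^2}{\Delta_j}\right),\qquad 0\le\theta\le1.\tag{3}$$
The product converges uniformly for $\theta\in[0,1]$ and bounded $\eta$, because $|\Delta_j|\ge1$ and $\sum_j(A_j+B_j+x_j^2)<\infty$.

### Removing the Drift

We compare $x$ with the center in two stages. The first lowers $\theta$ from 1 to 0. For this we need the whole path to consist of probability distributions.

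**Lemma 1.** *For every $\theta\in[0,1]$, the function $\varphi_\theta$ is the characteristic function of a probability distribution $P_\theta$. For every $j$, the function $\varphi_\theta/\Delta_j$ is the characteristic function of a probability distribution $P_{\theta,j}$.*

*Proof.* By (2) with $y=0$, the function $\Delta_j^{-1/2}$ is a characteristic function. So is its square $1/\Delta_j$. The second claim therefore follows from the first.

The $j$th factor of (3) is $\Delta_j^{-1/2}e^{\Lambda_j(M)}$ for the positive semidefinite matrix
$$M=x_j^2\begin{pmatrix}1&(1+\theta)/2\\(1+\theta)/2&1\end{pmatrix}.$$
Suppose first that $A_j,B_j>0$, and consider the positive definite matrix
$$M_*=\frac1{A_j+B_j}\begin{pmatrix}2A_j^2&-A_jB_j\\-A_jB_j&2B_j^2\end{pmatrix}.$$
It satisfies
$$\operatorname{tr}(M_*Q)=-2(A_j\xi_1+B_j\xi_2),\qquad B_j(M_*)_{11}+A_j(M_*)_{22}=2A_jB_j,$$
so $\Lambda_j(M_*)=1/\Delta_j-1$.

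Let $c\ge0$ be the largest number for which $M-cM_*$ is positive semidefinite. This matrix is singular, so it equals $yy^\top$ for some $y\in\mathbb R^2$. Hence
$$\Delta_j^{-1/2}e^{\Lambda_j(M)}=\Delta_j^{-1/2}e^{\Lambda_j(yy^\top)}\cdot e^{c(1/\Delta_j-1)} .$$
The first factor on the right is a characteristic function by (2). The second is the characteristic function of a compound Poisson distribution.

Lévy's continuity theorem extends the conclusion to $A_jB_j=0$, and then to the infinite product. □

**Lemma 2.** *If $\varepsilon>0$ and $x\ne0$, then $q_\varepsilon(x)>\int f_\varepsilon\,dP_0$.*

*Proof.* Differentiating (3) gives
$$\frac{\partial\varphi_\theta}{\partial\theta}=i\langle\eta,\mathbf 1\rangle\sum_jx_j^2\,\frac{\varphi_\theta}{\Delta_j}.$$
Let $\partial_{\mathbf 1}f=\langle\nabla f,\mathbf 1\rangle$. For a smooth $f$ with compact support, Fourier inversion and Lemma 1 yield
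$$\int f\,dP_1-\int f\,dP_0=\int_0^1\sum_jx_j^2\int\partial_{\mathbf 1}f\,dP_{\theta,j}\,d\theta .\tag{4}$$
Let $\chi$ be a smooth function with compact support that equals 1 near the origin. Apply (4) to $f_\varepsilon(\zeta)\chi(\zeta/R)$ and let $R\to\infty$. The function $f_\varepsilon$ and its gradient are bounded, and $\sum_j x_j^2<\infty$. By dominated convergence, (4) holds for $f_\varepsilon$.

In the coordinates $(z_1,z_2)$, the function $f_\varepsilon$ is the distribution function of a nonsingular bivariate normal law. Both of its partial derivatives are positive everywhere, and their sum is $\partial_{\mathbf 1}f_\varepsilon$. The right side of (4) is therefore positive. Finally, $\int f_\varepsilon\,dP_1=q_\varepsilon(x)$ by (1). □

### Removing the Spread

The distribution $P_0$ still depends on $x$. After smoothing, we will write it as an average of translates of radial kernels.

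For $\tau>0$ and $\rho\in\mathbb R$, define $k_{\tau,\rho}:\mathbb R^2\to\mathbb R$ by
$$\int e^{i\langle\eta,\zeta\rangle}k_{\tau,\rho}(\zeta)\,d\zeta=e^{-\tau|\eta|^2/2}\cos(\rho|\eta|).$$
The cosine is a power series in $|\eta|^2$, so the right side is smooth at the origin, and $k_{\tau,\rho}$ is a radial Schwartz function of integral 1. It is the $N(0,\tau I)$ density evolved from rest by the wave equation for time $\rho$, and it can take negative values. For $r\ge0$ put
$$G(r;\tau,\rho)=\int_{|\zeta|>r}k_{\tau,\rho}(\zeta)\,d\zeta,\qquad w_r(y)=\begin{cases}|y|/\sqrt{y^2-r^2},&|y|>r,\\0,&|y|\le r.\end{cases}$$

**Lemma 3.** *Let $\tau>0$, $\rho\in\mathbb R$ and $r\ge0$.*

*(a) $\|k_{\tau,\rho}\|_1\le C_0(1+\rho^2/\tau)$ for an absolute constant $C_0$.*

*(b) $G(r;\tau,\rho)=\mathbb E\,w_r(Y)$, where $Y\sim N(\rho,\tau)$. In particular, $G$ is nonnegative and continuous in $\tau$.*

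*(c) $G(r;\tau,\rho)\ge G(r;\tau,0)=e^{-r^2/(2\tau)}$. The inequality is strict if $r>0$ and $\rho\ne0$.*

*Proof.* (a) By scaling we may take $\tau=1$. The function $(1+|\zeta|^2)^{-1}$ is square integrable on the plane. The Cauchy–Schwarz inequality and Plancherel's theorem therefore bound $\|k_{1,\rho}\|_1$ by a constant times
$$\big\|(1-\nabla^2)\big[e^{-|\eta|^2/2}\cos(\rho|\eta|)\big]\big\|_2 .$$
The gradient of $\cos(\rho|\eta|)$ is bounded by $|\rho|$ and its Laplacian by $2\rho^2$. This gives (a).

(b) The case $r=0$ is immediate, so let $r>0$. The average of $w_r(s\cos\alpha)$ over $\alpha\in[0,2\pi]$ is zero for $0\le s\le r$. For $s>r$ it equals
$$\frac2\pi\int_r^s\frac{y\,dy}{\sqrt{(y^2-r^2)(s^2-y^2)}}=1 .$$
Write $\zeta=(y,y')$ in Cartesian coordinates. Since $k_{\tau,\rho}$ is radial,
$$G(r;\tau,\rho)=\iint w_r(y)\,k_{\tau,\rho}(y,y')\,dy\,dy' .$$
The same calculation with $|k_{\tau,\rho}|$ shows that the integral converges absolutely.

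The marginal $h_\rho(y)=\int k_{\tau,\rho}(y,y')\,dy'$ has Fourier transform $e^{-\tau t^2/2}\cos(\rho t)$. It is thus the average of the $N(\rho,\tau)$ and $N(-\rho,\tau)$ densities. As $w_r$ is even, the formula follows. Continuity follows by dominated convergence, because $w_r$ is locally integrable and bounded at infinity.

(c) Again we may assume $r>0$. Since $k_{\tau,0}$ is a normal density, $c:=G(r;\tau,0)=e^{-r^2/(2\tau)}$, which lies in $(0,1)$. Thus $w_r-c$ is negative for $|y|<r$ and positive for $|y|>r$.

For $\rho\ne0$, the ratio
$$L(y)=h_\rho(y)/h_0(y)=e^{-\rho^2/(2\tau)}\cosh(\rho y/\tau)$$
is strictly increasing in $|y|$. Hence $L(y)-L(r)$ has the same sign as $w_r(y)-c$ whenever $|y|\neq r$. Since $\int(w_r-c)h_0=0$,
$$G(r;\tau,\rho)-c=\int\big(w_r(y)-c\big)\big(L(y)-L(r)\big)h_0(y)\,dy>0 .\qquad\square$$

Part (c) says that the kernel moves mass out of every disk around its center. This helps if a ray from the center never leaves $W$ after entering it. The next lemma shows that all the centers we need have this property.

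Let $(g_j)$ be independent standard normal variables, and define
$$a=\sum_jA_jg_j^2,\quad b=\sum_jB_jg_j^2,\quad \tau=4\sum_jA_jB_jg_j^2,\quad \rho=2\sum_jx_j\sqrt{A_j+B_j}\,g_j .\tag{5}$$
These series converge almost surely, and $\mathbb E\rho^2<\infty$. Only $\rho$ depends on $x$. Let $W_1$ be the arc of unit vectors in $W$, with arc length $d\omega$, and put
$$r(\omega)=\max\left\{\frac a{\langle\omega,n_1\rangle},\frac b{\langle\omega,n_2\rangle}\right\},\qquad\omega\in W_1 .$$

**Lemma 4.** *For every $\varepsilon>0$ and $x\in H$,*
$$\int f_\varepsilon\,dP_0=\frac1{2\pi}\,\mathbb E\int_{W_1}G\big(r(\omega);\tau+\varepsilon,\rho\big)\,d\omega .\tag{6}$$
*The same expression with $\rho$ replaced by $0$ equals $q_\varepsilon(0)$.*

*Proof.* For $\operatorname{Re}\Delta\ge1$, real $t$ and standard normal $g$, we have
$$\mathbb E\,e^{-(\Delta-1)g^2/2+itg}=\Delta^{-1/2}e^{-t^2/(2\Delta)} .$$
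With $\Delta=\Delta_j$ and $t=2x_j\sqrt{A_j+B_j}\,|\eta|$, the right side is the $j$th factor of $\varphi_0$. Let $\zeta_0$ represent $(-a,-b)$. Multiplying over $j$ and using bounded convergence gives
$$\varphi_0(\eta)=\mathbb E\big[e^{i\langle\eta,\zeta_0\rangle}e^{-\tau|\eta|^2/2}e^{i\rho|\eta|}\big].$$
Changing the sign of every $g_j$ preserves $(\zeta_0,\tau)$ and negates $\rho$. We may therefore replace $e^{i\rho|\eta|}$ by $\cos(\rho|\eta|)$.

Multiply by $e^{-\varepsilon|\eta|^2/2}$ and invert the Fourier transform. This shows that $P_0*N(0,\varepsilon I)$ has density $\mathbb E\,k_{\tau+\varepsilon,\rho}(\zeta-\zeta_0)$. By Lemma 3(a),
$$\mathbb E\|k_{\tau+\varepsilon,\rho}\|_1\le C_0(1+\mathbb E\rho^2/\varepsilon)<\infty,$$
so Fubini's theorem gives
$$\int f_\varepsilon\,dP_0=\mathbb E\int_Wk_{\tau+\varepsilon,\rho}(\zeta-\zeta_0)\,d\zeta .$$

For a unit vector $\omega$ and $s>0$, the point $\zeta_0+s\omega$ lies in $W$ exactly when $s\langle\omega,n_1\rangle>a$ and $s\langle\omega,n_2\rangle>b$. Since $a,b\ge0$, this is equivalent to $\omega\in W_1$ and $s>r(\omega)$. Polar coordinates around $\zeta_0$ now give (6).

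For $x=0$ we have $P_0=P_1$ and $\rho=0$, which proves the last claim. □

### The Minimum Is at the Center

**Theorem 1.** *Let $D$ be a coaxial normal mixture with center $\mu$ on $\mathbb R^m$ or on a real separable Hilbert space. Then for every $\varepsilon\ge0$,*
$$q_\varepsilon(x)>q_\varepsilon(\mu)\qquad\text{for all }x\ne\mu .$$
*In particular, for a normal distribution with any covariance, the mean is the unique global minimizer of $q$.*

*Proof.* Take $\mu=0$ and $x\ne0$. Condition on the variance sequences $A$ and $B$ of the two draws. A strict inequality for every pair $(A,B)$ remains strict after averaging, so it suffices to work in the setting of the lemmas.

For $\varepsilon>0$, Lemmas 2 and 4 give
$$q_\varepsilon(x)-q_\varepsilon(0)>\frac1{2\pi}\,\mathbb E\int_{W_1}\Big[G\big(r(\omega);\tau+\varepsilon,\rho\big)-G\big(r(\omega);\tau+\varepsilon,0\big)\Big]d\omega .\tag{7}$$
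The integrand is nonnegative by Lemma 3(c). This proves the theorem for $\varepsilon>0$.

For $\varepsilon=0$ we distinguish three cases. Let $E$ be the event that $\|U\|$ and $\|V\|$ are both less than $\|x\|/3$. On $E$ the point $x$ is the outlier. Also $\Pr[E]>0$, because a centered normal distribution on $H$ gives positive mass to every ball around the origin. The origin is never the outlier when $\langle U,V\rangle\le0$, since then $\|U-V\|\ge\|V\|$.

*Case 1: $A_jB_j=0$ for all $j$.* Then $\langle U,V\rangle=0$ almost surely, and so $q(0)=0<\Pr[E]\le q(x)$.

*Case 2: $x_j^2(A_j+B_j)=0$ for all $j$.* Then $x$ is almost surely orthogonal to $U$ and $V$. Hence $x$ is the outlier whenever the origin is. By the symmetry $V\mapsto-V$,
$$q(x)-q(0)\ge\Pr\big[E\cap\{\langle U,V\rangle\le0\}\big]\ge\tfrac12\Pr[E]>0 .$$

*Case 3: neither condition holds.* Then $a,b,\tau>0$ and $\rho\ne0$ almost surely. Choose $j$ with $A_jB_j>0$. Given all other coordinates, $Z_1$ is a quadratic polynomial in $U_j$ with leading coefficient $-1$. The same is true of $Z_2$ as a function of $V_j$. Thus $\Pr[Z_1Z_2=0]=0$, both at $x$ and at the origin.

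It follows that $q_\varepsilon(x)\to q(x)$ and $q_\varepsilon(0)\to q(0)$ as $\varepsilon\downarrow0$. Fatou's lemma applied to (7), with the continuity in Lemma 3(b), gives
$$q(x)-q(0)\ge\frac1{2\pi}\,\mathbb E\int_{W_1}\Big[G\big(r(\omega);\tau,\rho\big)-G\big(r(\omega);\tau,0\big)\Big]d\omega .$$
The integrand is almost surely positive by Lemma 3(c). □

### An Explicit Bound for Normal Distributions

When $A=B$, the integral over the arc can be evaluated. Define
$$\Psi(s)=\begin{cases}\dfrac1\pi\arccos\dfrac{s}{\sqrt{4s^2-1}},&s>1/\sqrt3,\\[2mm]0,&0\le s\le1/\sqrt3 .\end{cases}$$
This function is nondecreasing and tends to $1/3$.

**Corollary 1.** *Let $D$ be normal with mean $0$ and covariance $\Sigma\ne0$, and let $U,V$ be independent draws from $D$. Then*
$$q(x)\ \ge\ \mathbb E\,\Psi\!\left(\frac{|\langle U,\,V+\sqrt2\,x\rangle|}{\|U\|^2}\right),$$
*with equality at $x=0$. The right side is nondecreasing along every ray $\{tx:t\ge0\}$. If $\Sigma x\neq0$, it increases strictly from $q(0)$ to $1/3$ along that ray.*

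*Proof.* As in Case 3, ties have probability zero, so $q_\varepsilon\to q$ pointwise. Lemmas 2 and 4 and Fatou's lemma give
$$q(x)\ge\frac1{2\pi}\,\mathbb E\int_{W_1}G(r(\omega);\tau,\rho)\,d\omega .$$
At $x=0$ we have $G\le1$, and bounded convergence gives equality.

Realize $U$ as $\sum_j\sqrt{A_j}g_je_j$, with the variables $g_j$ of (5). Then $a=b=\|U\|^2$. Given $U$, the variable $Y=2\langle U,V+\sqrt2x\rangle$ has distribution $N(\rho,\tau)$. By Lemma 3(b) we may replace $G$ by $w_{r(\omega)}(Y)$ inside the expectation.

On each half of $W_1$ we have $r(\omega)=a/\cos\psi$, where the angle $\psi$ runs from $\pi/6$ to $\pi/2$. With $s=|Y|/(2a)$,
$$\frac1{2\pi}\int_{W_1}w_{r(\omega)}(Y)\,d\omega=\frac1\pi\int_{\pi/6}^{\pi/2}\frac{2s\cos\psi}{\sqrt{4s^2\cos^2\psi-1}}\,\mathrm I\{2s\cos\psi>1\}\,d\psi .$$
This vanishes for $s\le1/\sqrt3$. For larger $s$, the substitution $u=2s\sin\psi/\sqrt{4s^2-1}$ shows that it equals $\Psi(s)$.

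Given $U$, the variable $\langle U,V+\sqrt2\,tx\rangle$ is normal with mean $\sqrt2\,t\langle U,x\rangle$ and a positive variance that does not depend on $t$. Its absolute value is therefore stochastically nondecreasing in $t\ge0$. If $\Sigma x\ne0$, then $\langle U,x\rangle\ne0$ almost surely. In that case the probability of exceeding any positive level increases strictly to 1, and the last claim follows. □

### Large Data Sets

Theorem 1 concerns a distribution, whereas the exact triplet centroid is chosen from a finite data set. The next result connects the two.

**Corollary 2.** *Let $D$ be a coaxial normal mixture with center $\mu$ and $D(\{\mu\})=0$. Let $X_1,X_2,\dots$ be independent draws from $D$, and let $c_n$ be any exact triplet centroid of $X_1,\dots,X_n$. Then $\|c_n-\mu\|\to0$ almost surely.*

*Proof.* Take $\mu=0$. For $s\ge\|x\|^2$, let $F_{x,s}(u,v)$ be the indicator of
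$$\min\{s-2\langle x,u\rangle+\|u\|^2,\ s-2\langle x,v\rangle+\|v\|^2\}>\|u-v\|^2,\tag{8}$$
and put $F_x=F_{x,\|x\|^2}$. Write $\mathbb U_nF$ for the average of $F(X_i,X_j)$ over $i<j\le n$. Pairs containing $X_i$ contribute nothing to $\mathbb U_nF_{X_i}$, so $S(X_i)=\binom n2\mathbb U_nF_{X_i}$. We use the strong law of Hoeffding (1961): for each bounded, measurable, symmetric $F$, we have $\mathbb U_nF\to\mathbb EF(U,V)$ almost surely.

Condition (8) says that the point $(x,\sqrt{s-\|x\|^2})$ is the outlier in the space $H\oplus\mathbb R$. Theorem 1, applied in that space, gives $\mathbb EF_{x,s}>q(0)$ whenever $s>0$. In particular $q(0)<1$.

*Points far from the center.* Fix $\delta>0$. Choose $R>\delta$ so large that $\mathrm I\{\|u\|,\|v\|<R/3\}$ has expectation greater than $q(0)$. This indicator is a lower bound for $F_x$ whenever $\|x\|\ge R$.

For the remaining points, consider
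$$K=\{(x,s):\|x\|^2\le s,\ \delta^2\le s\le R^2\}.$$
With the weak topology in $x$, this set is compact and metrizable. Both sides of (8) are jointly continuous on $K\times H\times H$, where $u$ and $v$ carry the norm topology. Hence the infimum of $F_{x,s}$ over a closed ball of $K$ is the indicator of an open set, and so is measurable.

As the ball shrinks to its center $(x,s)$, this infimum increases to $F_{x,s}$, because the inequality in (8) is strict. By monotone convergence, its expectation exceeds $q(0)$ once the ball is small enough. Finitely many such balls cover $K$. The strong law therefore gives a constant $\gamma>0$ such that, almost surely,
$$\liminf_n\inf_{\|x\|\ge\delta}\mathbb U_nF_x\ge q(0)+2\gamma .\tag{9}$$

*A point near the center.* If $\|x\|\le t$, then
$$F_x(u,v)\le\mathrm I\{\min(\|u\|,\|v\|)+t>\|u-v\|\}.$$
Since $D$ has no atom at the origin, the variance sequences $A$ and $B$ are almost surely nonzero. The polynomial argument of Case 3, applied separately to $Z_1$ and $Z_2$, shows that ties have probability zero. The expectation of the last indicator therefore tends to $q(0)$ as $t\downarrow0$. Fix $t>0$ for which it is below $q(0)+\gamma$.

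Almost surely some $X_i$ has norm at most $t$. For this item, $\limsup_n\mathbb U_nF_{X_i}<q(0)+\gamma$. Comparing with (9) shows that $\|c_n\|<\delta$ for all large $n$. Letting $\delta$ tend to zero along a sequence completes the proof. □

## Conclusion and Future Work

The guarantee that Heikinheimo and Ukkonen proved on the line holds in every dimension. The least likely outlier of a normal cluster is its mean, however elongated the cluster is. The same is true of the center of any coaxial normal mixture, including those with no mean. It remains true under equal-variance normal errors in the perceived squared distances.

Three questions remain. First, for a univariate normal distribution the original argument also shows that $q$ increases with the distance from the mean. For general covariance we have proved monotonicity along rays only for the lower bound of Corollary 1, not for $q$ itself. Second, the factorization (3) needs common principal axes. We do not know whether Theorem 1 extends to all centered normal mixtures or to all symmetric log-concave distributions, although Example 1 rules out an extension to all elliptical distributions. Third, Corollary 2 concerns the exact score, and it would be useful to have a similar guarantee for the sampling and pruning heuristic of Crowd-Median.
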